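\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ebar}{\overline{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Order-Optimal Scheduling of Chunked Codes\\ over Line Networks with Unknown Loss Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how small the chunks of a chunked network code can be made by changing the order in which the nodes serve them, when the loss rates are not known to the source. We consider long messages over a line of $L\geq2$ links with deterministic regular transmissions, Bernoulli losses and no feedback. The sink decodes each chunk separately and passes the decoded chunks to an ideal erasure precode. For a small relative gap $\gamma$ to the capacity, the chunk sizes previously known to suffice without knowledge of the loss rates grow at least linearly with $L$. We show that if the capacity is known up to a relative uncertainty $\delta\in[0,1]$, and its smallest admissible value is bounded away from $1$, then the smallest possible chunk size is of order $\gamma^{-2}\ln(L/\gamma)+\delta^2\gamma^{-3}\ln(1+\gamma L/\delta)$. The lower bound holds even if the relays know all the loss rates and adapt to all the upstream losses. For schedules that are chosen in advance and must work for all loss rates, we also find the leading constant: the smallest chunk size is $(27+o(1))\gamma^{-3}\ln(\gamma L)$ as $\gamma\to0$ and $\gamma L\to\infty$. It is attained by a round robin that runs on a logarithmic clock.
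\end{abstract}

\section{Introduction}
A chunked code (CC)~\cite{MHL} splits a message of $k$ packets into chunks of $\alpha$ packets, and only combines packets of the same chunk. Its coding cost is proportional to $\alpha$. The main design question is thus how small $\alpha$ can be if the message is to be delivered within $(1+\gamma)k/p$ time units over a network of capacity $p$.

In the original scheme, every node picks a chunk uniformly at random for each transmission. This rule has the advantage that no node needs to know the loss rates. Over a line of $L$ links with an arbitrary deterministic traffic, a precoded CC works with chunks of size of order $L^3\gamma^{-3}\log(L/\gamma)$~\cite{HBJ}. Heidarzadeh and Banihashemi~\cite{HB,HBL} obtained bounds for probabilistic traffics with Bernoulli losses. By~\cite{HB}, for arbitrary success parameters, a stand-alone CC with failure probability $\epsilon$ works with $\alpha$ of order $L\gamma^{-3}\log(kL/\epsilon)$, and a precoded CC works with $\alpha$ of order $(L\gamma^{-3}+L^4)\log(L/\gamma)$. Linear growth with $L$ is built into the random rule. With $q$ chunks and identical links, the first packet of a chunk needs about $Lq/p$ time units to cross the line, and only about $\alpha q/p$ are available.

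Other rules have been studied in other settings. Round robin scheduling over a single hop was considered in~\cite{LVPS}, and scheduling with feedback in~\cite{HBF}. When the channels are known, one can send the blocks one after another, and blocks of length $O(\log L)$ then suffice for any fixed rate below the capacity~\cite{NFT}. Batched codes~\cite{YY} obtain the same scaling with an outer code that also uses incomplete batches; see~\cite{YWDZ} for converses on the order of their rate as a function of $L$. If only complete chunks are used, however, sending them one after another requires knowing how long to stay on each, and hence knowing $p$.

In this paper, we keep the regular transmissions, the Bernoulli losses and the chunk-by-chunk decoder of~\cite{HB}, and ask the following. \emph{What is the best chunk schedule that, like the random one, does not depend on the loss rates, and how much does this ignorance cost?} We are not aware of earlier work on this question. The main contributions are as follows, for small $\gamma$, for $L\geq 2$, and for sufficiently many chunks.
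\begin{itemize}
\item We give a deterministic schedule that works for all loss rates at once. With an ideal precode it needs chunks of size $O(\gamma^{-3}\ln(1+\gamma L)+\gamma^{-2}\ln(1/\gamma))$. Without a precode it needs $O(\gamma^{-3}\ln(1+\gamma L)+\gamma^{-2}\ln(k/\epsilon))$. The growth with $L$ is logarithmic instead of polynomial.
\item Suppose that $p$ is known to lie between $(1-\delta)p_+$ and $p_+$, where $(1-\delta)p_+$ is bounded away from $1$. We show that, with an ideal precode, the smallest chunk size is within constant factors of
\begin{equation}\label{eq:Psi}
\Psi\doteq\frac{1}{\gamma^{2}}\ln\frac{L}{\gamma}+\frac{\delta^2}{\gamma^{3}}\ln\left(1+\frac{\gamma L}{\delta}\right),
\end{equation}
where the second term is $0$ for $\delta=0$. The lower bound allows a precode of any rate, any field, and relays that know the loss rates and see all the upstream losses.
\item For schedules that are chosen in advance and work for all $p\in(0,1]$, we show that the smallest chunk size is $(27+o(1))\gamma^{-3}\ln(\gamma L)$ as $\gamma\to0$ and $\gamma L\to\infty$.
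\end{itemize}

The exponent $3$ can be explained informally. A source that does not know when the transmission will end must keep the chunks within about $\gamma\alpha$ packets of each other. We show that this forces every relay to forward a typical chunk in at least about $1/\gamma$ installments. Without feedback, each installment needs a safety margin of about $\sqrt{\gamma\alpha\ln(\gamma L)}$ packets on a long line. The margins must add up to at most $\gamma\alpha$, which gives $\alpha\gtrsim\gamma^{-3}\ln(\gamma L)$.

Several ingredients are borrowed. The staggering of time intervals from one link to the next appears in~\cite{HB} as a tool of analysis (the active partitions), and we make it part of the code. Analysis through flows and cuts in time goes back, for CC, to~\cite{MHL}. Rank differences are treated as queues in, e.g.,~\cite{DDHE}. Cyclic schedules with geometrically growing turns are a standard response to an unknown deadline in search and contract scheduling~\cite{BFZ}.

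\section{Network Model and Problem Setup}
\subsection{Transmission and Loss Model}
The network has nodes $v_0,\dots,v_L$, where $L\geq2$, $v_0$ is the source and $v_L$ is the sink. Link $i$ leads from $v_{i-1}$ to $v_i$ and carries one packet in each slot $t=1,2,\dots$. The packet is successful with probability $p_i\in(0,1]$, independently over links and slots. The capacity is $p\doteq\min_ip_i$. There is no feedback. Our results hold whether a received packet can be used in the same slot or only from the next slot on.

\subsection{Problem Setup}
The message consists of $k=\kappa\alpha$ vectors. It is mapped to $q\geq\kappa$ chunks of $\alpha$ vectors each. Every packet pertains to one chunk, and is a (possibly zero) linear combination of what the sender holds of that chunk. Let $R_i(\omega,t)\leq\alpha$ be the rank of the global encoding vectors of chunk $\omega$ at $v_i$ at the end of slot $\lfloor t\rfloor$. Clearly $R_i\leq R_{i-1}$. A chunk is \emph{decoded} when its rank at the sink is $\alpha$.

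The \emph{coding delay} is the first time at which $\kappa$ chunks are decoded. For $q=\kappa$, this is the delay of a stand-alone CC. For $q>\kappa$, it is the delay of a CC with an ideal (maximum distance separable) precode, and no precode that is fed only with decoded chunks can finish earlier.

A code may use randomness shared by all the nodes. This randomness is independent of the losses, and its law does not depend on $\{p_i\}$. The actions of the source are determined by it. We consider two classes of codes.
\begin{itemize}
\item In an \emph{adaptive} code, the chunks and the coefficients chosen by a relay $v_i$ may also depend on all the parameters $p_1,\dots,p_L$ and on the losses over links $1,\dots,i$.
\item An \emph{open-loop} code is an adaptive code in which the chunk carried by each link in each slot is determined by the shared randomness alone. The codes of~\cite{MHL,HB} are open-loop.
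\end{itemize}

Let $\cP\subseteq(0,1]$ be the set of admissible capacities. It is either $[p_-,p_+]$ with $p_->0$, or $(0,p_+]$, in which case we put $p_-=0$. Its \emph{relative uncertainty} is $\delta\doteq1-p_-/p_+$. A code is \emph{$(\gamma,\epsilon)$-universal on $\cP$} if, for every $\{p_i\}$ with $p\in\cP$, its coding delay exceeds $(1+\gamma)k/p$ with probability at most $\epsilon$.

Let $\alpha^*_{\rm ol}$ be the smallest $\alpha$ such that, for every $\epsilon>0$, some open-loop code with chunks of size $\alpha$ is $(\gamma,\epsilon)$-universal on $\cP$. Here $\kappa$ and $q$ may depend on $\epsilon$. Define $\alpha^*_{\rm ad}\leq\alpha^*_{\rm ol}$ in the same way for adaptive codes. Our goal is to estimate these two quantities. Throughout,
\[\ell\doteq\ln(1+\gamma L),\qquad x^+\doteq\max\{x,0\}.\]
We often use the fact that $x\ln(1+L/x)$ increases with $x>0$ and is at most $L$.

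\section{Upper Bounds on the Size of the Chunks}\label{sec:Upper}
In this section the schedules are deterministic, and all the coding coefficients are independent and uniform over $\mathbb{F}_2$. We first bound the failure probability of one chunk under a general schedule. We then apply the bound to two schedules, and finally add the precode.

\subsection{Decoding One Chunk}
Fix a chunk $\omega$ and a time $T$. A system of $M$ \emph{trains} for $\omega$ consists of nonempty sets of slots $I_{i,m}\subset(0,T]$, for $1\leq i\leq L$ and $1\leq m\leq M$, such that:
\begin{itemize}
\item link $i$ carries $\omega$ in all the slots of $I_{i,m}$;
\item the size $n_m=|I_{i,m}|$ does not depend on $i$;
\item $I_{i,m}$ ends before $I_{i+1,m}$ begins and before $I_{i,m+1}$ begins.
\end{itemize}
The \emph{mean} of train $m$ is $pn_m$, and $\mu\doteq p\sum_mn_m$. Group the trains into blocks of consecutive trains, so that block $b$ has at most $h_b$ trains and total mean at most $\mu_b$. Put
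\[\Gamma\doteq\sum_b\sqrt{2\mu_b\,g(h_b)},\qquad g(h)\doteq\min\left\{2L,\;h\ln\left(e\left(1+\frac Lh\right)\right)\right\}.\]
The function $g$ is nondecreasing. Treating the cases $h\leq L$ and $h\geq L$ separately gives
\begin{equation}\label{eq:g}g(h)\leq3h\ln(1+L/h).\end{equation}

\begin{lemma}\label{lem:Trains}
Let $s>0$. If
\[\mu\geq\alpha+\Gamma+3\sqrt{\mu s}+2s+\log_2\binom{L+M-1}{M},\]
then $\Pr\{R_L(\omega,T)<\alpha\}\leq2e^{-s}$.
\end{lemma}

\begin{IEEEproof}
Keep each successful packet of link $i$ independently with probability $p/p_i$. The indicators of the kept packets are then i.i.d.\ Bernoulli($p$). A \emph{cut} is a sequence $1\leq i_1\leq\dots\leq i_M\leq L$, and its \emph{value} is the number of kept packets in $\bigcup_mI_{i_m,m}$. There are $\binom{L+M-1}{M}$ cuts, each of expected value $\mu$. Let $\mu-Z$ be the smallest value of a cut.

We first show that $\E Z\leq\Gamma$. We have $Z\leq\sum_bZ_b$, where $Z_b$ is defined like $Z$ from block $b$ alone. A binomial variable $S$ satisfies $\E e^{\lambda(\E S-S)}\leq e^{\lambda^2\E S/2}$ for $\lambda\geq0$, and block $b$ has at most $(e(1+L/h_b))^{h_b}$ cuts. The usual bound on an expected maximum gives
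\[\E Z_b\leq\sqrt{2\mu_bh_b\ln(e(1+L/h_b))}.\]
For a second bound, consider an array of i.i.d.\ Bernoulli($p$) variables with $n$ columns and $L$ rows. Let $F(n,L)$ be the smallest sum obtained by picking one entry from each column, with nondecreasing row indices. Sepp\"al\"ainen~\cite{Sep} proved that, almost surely,
\[\lim_{a\to\infty}\frac{F(an,a(L-1)+1)}{a}=\left(\left(\sqrt{pn}-\sqrt{(1-p)(L-1)}\right)^+\right)^2.\]
The limit is at least $pn-2\sqrt{pnL}$. Concatenating selections shows that $\E F(an,a(L-1)+1)\leq a\,\E F(n,L)$, and so $\E F(n,L)\geq pn-2\sqrt{pnL}$. The indicators of block $b$ form such an array, and each cut of the block is one of the selections. Hence $\E Z_b\leq2\sqrt{\mu_bL}$. The two bounds give $\E Z\leq\Gamma$.

Next we use the inequality of Klein and Rio~\cite[Theorem~1.1]{KR}. Let $Z$ be the maximum of finitely many sums $\sum_jf_j(X_j)$, where the $X_j$ are independent, all the summands are centered and lie in $[-1,1]$, and each sum has variance at most $\nu$. Then $\Pr\{Z\geq\E Z+x\}\leq\exp(-x^2/(2\nu+4\E Z+3x))$ for $x>0$. In our case $\nu\leq\mu$ and $Z\leq\mu$. Taking $x=3\sqrt{\mu s}$ gives
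\begin{equation}\label{eq:Z}\Pr\{Z>\Gamma+3\sqrt{\mu s}\}\leq e^{-s}\end{equation}
if $x\leq\mu$. If $x>\mu$, the event in~\eqref{eq:Z} is empty.

Now condition on the successful and the kept packets, and fix a nonzero $\xi\in\mathbb{F}_2^\alpha$. A packet of $\omega$ \emph{detects} $\xi$ if its global encoding vector is not orthogonal to $\xi$. A node is \emph{informed} if it is the source or has received such a packet. Given the past, a packet sent by an informed node detects $\xi$ with probability $1/2$. We can therefore attach independent fair coins to the transmissions of $\omega$, so that a packet from an informed node detects $\xi$ exactly when its coin shows $1$.

Suppose that the sink is not informed at time $T$. Let $i_m$ be the least $i$ such that $v_i$ is not informed at the end of $I_{i,m}$. Informed nodes stay informed, so $i_m\leq i_{m+1}$, and $(i_m)$ is a cut. The node $v_{i_m-1}$ is informed throughout $I_{i_m,m}$. Hence the coins of all the kept packets of this cut show $0$. The probability that some cut has this property is at most $\binom{L+M-1}{M}2^{-(\mu-Z)}$.

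If $R_L(\omega,T)<\alpha$, then the sink is not informed for some nonzero $\xi$. Outside the event in~\eqref{eq:Z}, a union bound over $\xi$ bounds the conditional probability of this by $2^{-2s}\leq e^{-s}$.
\end{IEEEproof}

\subsection{Unknown Loss Rates: The Logarithmic Round Robin}
Label the chunks by the residues modulo $q$, and let $\theta\doteq2\gamma/3$. In the \emph{logarithmic round robin}, link $i$ carries in slot $t$ the chunk
\[\left\lceil\frac q\theta\ln t\right\rceil-i\pmod q.\]
The rule involves neither $\{p_i\}$ nor $L$.

Let $T=(1+\gamma)q\alpha/p$ and $A\doteq pT/q=(1+\gamma)\alpha$, and assume that $\gamma$ is small. We construct trains for a chunk $\omega$. Put $\tau_j=e^{\theta j/q}$ for $j\in\mathbb{Z}$. If $j\equiv\omega\pmod q$, then link $i$ carries $\omega$ throughout $(\tau_{j+i-1},\tau_{j+i}]$. For each $i\geq1$, this interval contains at least $\lfloor\theta\tau_j/q\rfloor$ slots. Let $j_0$ be the largest $j\equiv\omega$ with $\tau_{j+L}\leq T$, so that $\tau_{j_0}>Te^{-\theta(1+L/q)}$.

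Let $M=\lceil(2/\theta)\ln(1/\theta)\rceil$. For $1\leq m\leq M$, the index $j_0-(m-1)q$ provides a train of size
\[\left\lfloor\frac{\theta T}{q}\,e^{-\theta(m+L/q)}\right\rfloor.\]
These trains are listed backward in time, and any of size zero are discarded. Since $1-\theta/2\leq\theta/(e^\theta-1)\leq1$ and $e^{-\theta M}\leq\theta^2$, we have $\mu\leq A$ and
\begin{equation}\label{eq:mu}
\mu-\alpha\;\geq\; A\left(1-\frac\theta2-\frac{\theta L}{q}-\theta^2\right)-M-\alpha\;=\;\left(\frac23-O\left(\gamma+\frac Lq\right)\right)\gamma\alpha-M.
\end{equation}
Form blocks of $h$ trains, starting from the latest. We may take $\mu_b=h\theta Ae^{-\theta hb}$ for $b=0,1,\dots$. Using $1/(1-e^{-x})\leq1+1/x$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma\leq(2+\theta h)\sqrt{\frac{2A\,g(h)}{\theta h}}.
\end{equation}
Finally, since $M\geq1/\gamma$,
\begin{equation}\label{eq:cuts}
M+\log_2\binom{L+M-1}{M}\leq M\log_2\big(2e(1+\gamma L)\big)=O\left(\frac{1+\ell}{\gamma}\ln\frac1\gamma\right).
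\end{equation}
None of these three bounds involves $p$.

\begin{theorem}\label{thm:UpperSharp}
Fix $K>27$. Let $\gamma\to0$, $\gamma L\to\infty$ and $q/L\to\infty$, and suppose that $\alpha\geq K\ell/\gamma^3$ and $0<s=o(\gamma^2\alpha)$. Then eventually, for all $\{p_i\}$, the logarithmic round robin leaves any given chunk undecoded at time $(1+\gamma)q\alpha/p$ with probability at most $2e^{-s}$.
\end{theorem}

\begin{IEEEproof}
Fix $\zeta\in(0,1)$ with $(2+\zeta)\sqrt{3/K}<2/3$, and take $h=\lceil\zeta/\theta\rceil$. Then $\theta h\to\zeta$, and $g(h)/h\leq\ell+\ln(e/\zeta)=(1+o(1))\ell$. By~\eqref{eq:Gamma},
\[\Gamma\leq(2+\zeta+o(1))\sqrt{3\alpha\ell/\gamma}\leq(2+\zeta+o(1))\sqrt{3/K}\,\gamma\alpha.\]
Both~\eqref{eq:cuts} and $3\sqrt{\mu s}+2s$ are $o(\gamma\alpha)$. By~\eqref{eq:mu}, the condition of Lemma~\ref{lem:Trains} eventually holds.
\end{IEEEproof}

\subsection{Arbitrary Uncertainty and Network Length}
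If the capacity is known approximately, most of each chunk can be sent in a single train.

\begin{theorem}\label{thm:UpperOrder}
There are absolute constants $C$ and $\gamma_0>0$ with the following property. Let $\gamma\leq\gamma_0$, $s>0$, $q\geq8L/\gamma$ and $\alpha\geq C(\Psi+s/\gamma^2)$. Then there is a deterministic schedule that, for all $\{p_i\}$ with $p\in\cP$, leaves any given chunk undecoded at time $(1+\gamma)q\alpha/p$ with probability at most $2e^{-s}$.
\end{theorem}

\begin{IEEEproof}
Let $T$ and $A$ be as above. In both cases below $\mu\leq A\leq2\alpha$, and so $3\sqrt{\mu s}+2s=O(\gamma\alpha/\sqrt C)$. By Lemma~\ref{lem:Trains}, it suffices to find trains such that
\begin{equation}\label{eq:goal}
\mu-\alpha\geq\frac{\gamma\alpha}{2}-O(\gamma\Psi),\qquad\Gamma=O\big(\gamma\sqrt{\alpha\Psi}\big),\qquad\log_2(\text{number of cuts})=O(\gamma\Psi),
\end{equation}
with implied constants independent of $C$. One can then take $C$ large.

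Suppose first that $\delta>1/2$. Then $\Psi\geq\gamma^{-2}\ln(1/\gamma)+\ell/(4\gamma^3)$. Use the logarithmic round robin, with $h=\lceil1/\gamma\rceil$. We have $2/3\leq\theta h\leq4/3$, and $g(h)\leq6\ell/\gamma$ by~\eqref{eq:g}. Thus~\eqref{eq:goal} follows from~\eqref{eq:mu}--\eqref{eq:cuts}.

Suppose now that $\delta\leq1/2$. Let $n'=\lfloor\alpha/p_+\rfloor$ and $n''=\lceil\gamma\alpha/(4p_+)\rceil$. We may assume that $\gamma\alpha\geq8$, and then $n''\leq n'$. Link $1$ first serves each chunk in turn for $n'$ slots. After that it cycles through the chunks, serving each for $n''$ slots. Link $i$ follows the same schedule with a delay of $(i-1)n'$ slots.

Let $M'$ be the largest integer with $q(n'+M'n'')+Ln'\leq T$. It is nonnegative because $L/q\leq\gamma/8$. Each chunk has one train of size $n'$, followed by $M'$ trains of size $n''$, and
\[\mu\geq A-\frac{pLn'}{q}-pn''\geq A-\frac{\gamma\alpha}{8}-\frac{\gamma\alpha}{4}-1\geq\alpha+\frac{\gamma\alpha}{2}.\]
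Put $y=1+\delta/\gamma$. The $M'$ short trains have total mean at most $A-pn'\leq(\gamma+\delta)\alpha+1\leq2y\gamma\alpha$. Each has mean at least $\gamma\alpha/8$, so $M'\leq16y$. Let the long train form one block and the short trains another. By~\eqref{eq:g},
\[\Gamma^2=O\big(\alpha\ln L+\gamma\alpha y^2\ln(1+L/y)\big)=O(\gamma^2\alpha\Psi).\]
In the last step we used $1\leq y\leq2$ if $\delta\leq\gamma$, and $\delta/\gamma\leq y\leq2\delta/\gamma$ otherwise. There are at most $L^{M'+1}$ cuts, and $(M'+1)\log_2L=O(\gamma^{-1}\ln L)=O(\gamma\Psi)$. This proves~\eqref{eq:goal}.
\end{IEEEproof}

\subsection{Stand-Alone CC and CC with Precoding}
Take $s=\ln(2q/\epsilon)$ in either theorem. A union bound over the chunks shows that the stand-alone CC is $(\gamma,\epsilon)$-universal. In particular, if $q\geq8L/\gamma$, then a chunk size of order $\gamma^{-3}\ell+\gamma^{-2}\ln(q/\epsilon)$ suffices on $\cP=(0,1]$. A precode removes the dependence on $q$ and $\epsilon$.

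\begin{corollary}\label{cor:Upper}
For all sufficiently small $\gamma$, we have $\alpha^*_{\rm ol}=O(\Psi)$, uniformly in $L$ and $\cP$. Moreover, $\alpha^*_{\rm ol}\leq(27+o(1))\ell/\gamma^3$ as $\gamma\to0$ and $\gamma L\to\infty$.
\end{corollary}

\begin{IEEEproof}
Apply Theorems~\ref{thm:UpperOrder} and~\ref{thm:UpperSharp} with $\gamma'=\gamma-3\gamma^2$ in place of $\gamma$, and with $s=\ln(2/\gamma^2)$. Note that $s/\gamma^2=O(\Psi)$, and that $s=o(\ell/\gamma)$ in the asymptotic regime. Each chunk is undecoded at time $(1+\gamma')q\alpha/p$ with probability at most $\gamma^2$. These events are independent, since different chunks use different transmissions. By Hoeffding's inequality, at least $\kappa=\lceil(1-2\gamma^2)q\rceil$ chunks are decoded, except with probability at most $e^{-2\gamma^4q}$. This is below $\epsilon$ for all large $q$, and $(1+\gamma')q\leq(1+\gamma)\kappa$.
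\end{IEEEproof}

\section{Lower Bounds on the Size of the Chunks}\label{sec:Lower}
In this section all the links have the same parameter. The arguments involve only ranks, and so apply over any field. We first show that a typical link must add a safety margin to what it sends in each time window. We then bound the total of these margins from below, first for adaptive codes, and then more precisely for open-loop codes.

\subsection{Safety Margins}
Let $Q$ denote the tail function of the standard normal law. For $u>0$, $0<\eta\leq1/2$ and $p<1$, define
\[w(x)\doteq\min\{u\sqrt x,\;\eta x\},\qquad\frac1\Lambda\doteq Q\left(\frac{u+2}{\sqrt{(1-\eta)(1-p)}}\right).\]
The function $w$ is concave and increasing on $[0,\infty)$, and $w(0)=0$.

\begin{lemma}\label{lem:Binomial}
If $S$ is binomial with parameters $n$ and $p$, and $x=np$, then $\Pr\{S\leq x-w(x)\}\geq1/\Lambda$.
\end{lemma}

\begin{IEEEproof}
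We may assume that $n\geq1$. Let $j=\lfloor x-w(x)\rfloor$, and let $H$ be the relative entropy, in nats, of Bernoulli($j/n$) with respect to Bernoulli($p$). Zubkov and Serov~\cite{ZS} proved that $\Pr\{S\leq j\}\geq Q(\sqrt{2nH})$ for integers $1\leq j\leq np$. The same holds for $j=0$, since then the probability is $e^{-nH}$. Now
\[nH=\int_j^x\frac{y-j}{y(1-y/n)}\,dy\leq\frac{2}{1-p}\int_j^x\frac{\sqrt y-\sqrt j}{\sqrt y}\,dy=\frac{2(\sqrt x-\sqrt j)^2}{1-p}.\]
Also, $\sqrt x-\sqrt j\leq\sqrt x-\sqrt{x-w(x)}+1\leq u/(2\sqrt{1-\eta})+1$. Hence $\sqrt{2nH}\leq(u+2)/\sqrt{(1-\eta)(1-p)}$.
\end{IEEEproof}

Consider an adaptive code that is $(\gamma,\epsilon)$-universal on $\cP$. Let all the links have parameter $p\in\cP$, with $p<1$, and put
\[T\doteq(1+\gamma)k/p,\qquad D\doteq(\gamma+\epsilon)k.\]
Fix deterministic times $0=t_{-1}\leq t_0<t_1<\dots<t_M=T$. For a link $i$ and a chunk $\omega$, let $x_m$ be $p$ times the number of slots of $(t_{m-1},t_m]$ in which link $i$ carries $\omega$. Define the \emph{total margin} and the \emph{net supply} of $\omega$ on link $i$ by
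\[W\doteq\sum_{m=1}^Mw(x_m),\qquad z\doteq\sum_{m=0}^Mx_m-W.\]
We suppress the dependence of these random variables on $i$ and $\omega$. For each link,
\begin{equation}\label{eq:budget}\sum_\omega(z+W)=p\lfloor T\rfloor\leq(1+\gamma)k.\end{equation}
We write $\Ebar$ for the expectation averaged over the links $i=2,\dots,L$.

\begin{lemma}\label{lem:Margin}
With the above notation,
\[\Ebar\sum_\omega\big(R_L(\omega,T)-z\big)^+\leq\frac{\Lambda(M+1)}{L-1}\,D.\]
\end{lemma}

\begin{IEEEproof}
Let $B_i(\omega,t)=R_{i-1}(\omega,t)-R_i(\omega,t)\geq0$. A successful packet raises one rank by at most one. Thus, for $t\leq T$, we have $\E\sum_\omega R_1(\omega,t)\leq p\lfloor t\rfloor$ and
\[\E\sum_\omega R_L(\omega,t)\geq(1-\epsilon)k-p(\lfloor T\rfloor-\lfloor t\rfloor)\geq p\lfloor t\rfloor-D.\]
The sum of the $B_i$ over $i$ telescopes, and so
\begin{equation}\label{eq:backlog}\Ebar\sum_\omega B_i(\omega,t)\leq\frac{D}{L-1}.\end{equation}

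Fix $i\geq2$ and $\omega$. Let $\mathcal{F}$ be generated by the shared randomness and all the losses over links $1,\dots,i-1$. Since there is no feedback, $\mathcal{F}$ determines $x_m$ and $a_m\doteq R_{i-1}(\omega,t_m)-R_{i-1}(\omega,t_{m-1})$. Let $S_m$ be the number of successful packets of $\omega$ over link $i$ in $(t_{m-1},t_m]$. Given $\mathcal{F}$, it is binomial with mean $x_m$.

We have $R_i(\omega,t_m)\leq R_{i-1}(\omega,t_{m-1})+S_m$, and hence $B_i(\omega,t_m)\geq(a_m-S_m)^+$. By Lemma~\ref{lem:Binomial},
\[a_m-x_m+w(x_m)\leq\Lambda\,\E[B_i(\omega,t_m)\mid\mathcal{F}].\]
Sum over $0\leq m\leq M$, and use $R_L(\omega,T)\leq R_{i-1}(\omega,T)=\sum_ma_m$. This gives
\[\big(R_L(\omega,T)-z\big)^+\leq\Lambda\sum_{m=0}^M\E[B_i(\omega,t_m)\mid\mathcal{F}].\]
The lemma now follows from~\eqref{eq:backlog}.
\end{IEEEproof}

\subsection{Adaptive Codes: The Order of the Chunk Size}

\begin{theorem}\label{thm:LowerOrder}
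For every $\bar p<1$ there are $c,\gamma_0>0$ with the following property. If $p_-\leq\bar p$ and $0<\epsilon\leq\gamma\leq\gamma_0$, then every adaptive code that is $(\gamma,\epsilon)$-universal on $\cP$ has $\alpha\geq c\Psi$, whatever $\kappa$ and $q$ are.
\end{theorem}

\begin{IEEEproof}
We may assume that $\bar p\geq1/2$. If $p_-=0$, replace $\cP$ by $[p_+/2,p_+]$, which changes $\Psi$ by a factor of at most $4$. Take $p=p_-$ and $\eta=1/2$. All the constants below depend only on $\bar p$. We use the bound $1/Q(y)=O(e^{y^2})$ for $y\geq0$.

\emph{Step 1: The total margin is $O(\gamma k)$.} For a grid with $1\leq M\leq L$, take
\[u^2=u_M^2\doteq\frac{1-\bar p}{4}\ln\left(1+\frac LM\right).\]
Then $2(u+2)^2/(1-p)\leq\ln(1+L/M)+16/(1-\bar p)$, so $\Lambda=O(L/M)$. The bound of Lemma~\ref{lem:Margin} is therefore $O(\gamma k)$. Together with~\eqref{eq:budget} and $\E\sum_\omega R_L(\omega,T)\geq(1-\epsilon)k$, this gives $\Ebar\sum_\omega W=O(\gamma k)$. Given $\mathcal{F}$, the increment of $R_i(\omega,\cdot)$ over $(t_{m-1},t_m]$ has mean at most $x_m$. By Jensen's inequality, for a constant $C_1$,
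\begin{equation}\label{eq:roots}
\Ebar\sum_\omega\sum_{m=1}^Mw\big(R_i(\omega,t_m)-R_i(\omega,t_{m-1})\big)\leq C_1\gamma k.
\end{equation}

\emph{Step 2: The term $\gamma^{-2}\ln L$.} Take $M=1$ and $t_0=0$. A decoded chunk has rank $\alpha$ at every node, so~\eqref{eq:roots} gives $(1-\epsilon)\kappa\,w(\alpha)\leq C_1\gamma k$. Thus $\min\{u_1/\sqrt\alpha,1/2\}\leq2C_1\gamma$, and for small $\gamma$,
\begin{equation}\label{eq:first}\alpha=\Omega(\gamma^{-2}\ln L).\end{equation}

\emph{Step 3: The term $\gamma^{-2}\ln(1/\gamma)$.} In this step only, take $u=8\gamma\sqrt\alpha+4$. Condition on the shared randomness. Let $S$ be the number of successful packets of a given chunk over link $1$ until time $T$. It is binomial with parameters $n$ and $p$, say. Let $x=np$. We claim that
\begin{equation}\label{eq:onelink}\alpha\Pr\{S\geq\alpha\}\leq x\max\left\{\frac1{1+4\gamma},\;1-\frac1\Lambda\right\}.\end{equation}
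This is clear if $x=0$ or $x\geq(1+4\gamma)\alpha$. Otherwise, let $S'$ be binomial with parameters $n-1$ and $p$. Then
\[\alpha\Pr\{S\geq\alpha\}\leq\E[S\,\mathbf{1}_{\{S\geq\alpha\}}]=x\Pr\{S'\geq\alpha-1\}\leq x\big(1-\Pr\{S\leq\alpha-2\}\big).\]
By Lemma~\ref{lem:Binomial}, it remains to check that $x-w(x)\leq\alpha-2$. This is trivial for $x\leq\alpha-2$. For larger $x$, since $\gamma$ is small and $\alpha$ is large by~\eqref{eq:first}, we have $x\geq\alpha/4$ and $w(x)\geq4\gamma\alpha+2$. The claim follows.

Sum~\eqref{eq:onelink} over the chunks and take expectations. The left-hand side becomes at least $(1-\gamma)k$, and $\sum_\omega x\leq(1+\gamma)k$. Since $(1+\gamma)/(1+4\gamma)<1-\gamma$, we must have $1/\Lambda\leq2\gamma$. But $\ln\Lambda=O(\gamma^2\alpha+1)$. Hence $\alpha=\Omega(\gamma^{-2}\ln(1/\gamma))$ for small $\gamma$.

\emph{Step 4: The chunks advance together at every node.} Let $G$ be a set of $\kappa$ chunks decoded by time $T$ if there are that many, and let $G=\emptyset$ otherwise. For a fixed $i\geq1$, put $\Delta_\omega(r)=|R_i(\omega,rT)-r\alpha|$. We claim that, for a constant $C_2\geq1$,
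\begin{equation}\label{eq:together}\E\sum_{\omega\in G}\Delta_\omega(r)\leq C_2\gamma k\qquad\text{for all }r\in[1-\delta,1].\end{equation}

Run the code on a second network, in which all the links have parameter $p/r\in\cP$. Its deadline is $rT$. If the deadline is met, choose $\kappa$ chunks decoded by then, and for each of them mark $\alpha$ packets that were successful over link $1$ by time $rT$. Otherwise mark nothing. The expected number of unmarked successful packets over link $1$ by time $rT$ is at most $(1+\gamma)k-(1-\epsilon)k=D$.

The source behaves in the same way in both networks. We can thus generate the successes over link $1$ of the original network by retaining those of the second network independently with probability $r$. Then $R_i(\omega,rT)$ is at most the number of unmarked successes of $\omega$ plus the number of its retained marked successes. The latter is zero for all but at most $\kappa$ chunks. For each of these, it is conditionally binomial with parameters $\alpha$ and $r$. Hence
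\[\E\sum_\omega\big(R_i(\omega,rT)-r\alpha\big)^+\leq D+\kappa\sqrt\alpha.\]
On the other hand, $R_i(\omega,T)=\alpha$ for $\omega\in G$. Counting the successes over link $i$ in $(rT,T]$ gives
\[\E\sum_{\omega\in G}\big(r\alpha-R_i(\omega,rT)\big)\leq p\big((1-r)T+1\big)-(1-r)(1-\epsilon)k\leq D+1.\]
Since $|y|=2y^+-y$, the left-hand side of~\eqref{eq:together} is at most $3(D+\kappa\sqrt\alpha)$. By~\eqref{eq:first}, $\kappa\sqrt\alpha=k/\sqrt\alpha=O(\gamma k)$. This proves the claim.

\emph{Step 5: The second term of $\Psi$.} This term equals $\delta\gamma^{-2}\,y\ln(1+L/y)$, where $y=\delta/\gamma$. If $y\leq4C_1+8C_2$, it is covered by~\eqref{eq:first}. Otherwise let
\[M=\min\left\{L,\left\lfloor\frac{y}{8C_2}\right\rfloor\right\},\qquad\beta=\frac{\delta\alpha}{M},\qquad r_m=1-\delta+\frac{m\delta}{M},\qquad t_m=r_mT\quad(0\leq m\leq M).\]
The increment of $R_i(\omega,\cdot)$ over $(t_{m-1},t_m]$ is nonnegative and at least $\beta-\Delta_\omega(r_{m-1})-\Delta_\omega(r_m)$. By concavity, $w(x)\geq w(\beta)\min\{1,x/\beta\}$ for $x\geq0$. Keep only the chunks of $G$ in~\eqref{eq:roots}, and apply~\eqref{eq:together}:
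\[C_1\gamma k\geq Mw(\beta)\left((1-\epsilon)\kappa-\frac{2C_2\gamma k}{\beta}\right)\geq\frac\kappa2\,Mw(\beta).\]
Thus $\min\{u_M\sqrt{\delta\alpha M},\;\delta\alpha/2\}\leq2C_1\gamma\alpha$. Since $\delta>4C_1\gamma$, the first entry of the minimum must satisfy this bound, and so $\alpha\geq\delta Mu_M^2/(2C_1\gamma)^2$. Finally, $M\ln(1+L/M)=\Omega(y\ln(1+L/y))$, both when $M=L$ and when $y/(16C_2)\leq M\leq y$. Steps 2, 3 and 5 together give $\alpha=\Omega(\Psi)$.
\end{IEEEproof}

\subsection{Open-Loop Codes: The Leading Constant}
An open-loop code uses one schedule for all the deadlines, so we can follow the net supply of a chunk as the deadline varies. A short burst of transmissions pays a relatively large margin. A long burst moves the net supply away from $\alpha$, and transmissions are then wasted at the nearby deadlines. The following proof measures the second effect by a potential function.

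\begin{theorem}\label{thm:LowerSharp}
Let $\gamma\to0$, $\gamma L\to\infty$ and $\epsilon=o(\gamma)$. Every open-loop code that is $(\gamma,\epsilon)$-universal on $(0,1]$ has $\alpha\geq(27-o(1))\ell/\gamma^3$.
\end{theorem}

\begin{IEEEproof}
Fix $\eta\in(0,1/5]$, and put
\[\sigma=\eta^2\gamma,\qquad\sigma'=\frac{\sigma}{1-\eta},\qquad M=\left\lceil\frac2\sigma\ln\frac1\eta\right\rceil,\qquad u^2=2(1-\eta)^4\ell,\qquad\alpha'=(1+3\eta)\alpha.\]
For $j\in\mathbb{Z}$, let $\pi_j=\eta e^{-\sigma j}$ and $T_j=(1+\gamma)k/\pi_j$. For a link $i$ and a chunk $\omega$, let $d_j$ and $y_j$ be $\pi_j$ times the number of slots in which the link carries $\omega$ during $(T_{j-1},T_j]$ and $(0,T_j]$, respectively. Then $y_j=e^{-\sigma}y_{j-1}+d_j$. Since the code is open-loop, all these variables are functions of the shared randomness alone.

For $j\geq0$, consider the network with parameter $\pi_j$ and the grid $T_{j-M},\dots,T_j$. The total margin and the net supply are
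\[W_j=\sum_{a=0}^{M-1}w\big(e^{-\sigma a}d_{j-a}\big),\qquad z_j=y_j-W_j.\]
We have $W_j\leq\eta y_j$, so $z_j\geq(1-\eta)y_j\geq0$. We also have $W_{j+1}\leq W_j+\eta d_{j+1}$. Hence
\begin{equation}\label{eq:recursion}z_{j+1}\geq z_j-\sigma y_j+(1-\eta)d_{j+1}\geq(1-\sigma')z_j+(1-\eta)d_{j+1}.\end{equation}

\emph{Step 1: The constraint at one deadline.} Since $\pi_j\leq\eta$, we have $\Lambda\leq(1+\gamma L)^{(1-\eta)^2+o(1)}$. For fixed $\eta$, we also have $(M+1)/(L-1)=O(1/(\gamma L))$. The bound of Lemma~\ref{lem:Margin} is thus $o(\gamma k)$, uniformly in $j\geq0$. Define
\[f(z)=\min\left\{z,\;(z-\alpha)^++\eta^{-1}(\alpha-z)^+\right\}.\]
Let $G$ be as in the previous proof, for the deadline $T_j$. For $\omega\in G$ we use $f(z_j)\leq z_j-\alpha+(1+\eta^{-1})(R_L(\omega,T_j)-z_j)^+$, and for the other chunks we use $f(z_j)\leq z_j$. Since $\alpha\E|G|\geq(1-\epsilon)k$, Lemma~\ref{lem:Margin} and~\eqref{eq:budget} give
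\begin{equation}\label{eq:deadline}\Ebar\sum_\omega\big(f(z_j)+W_j\big)\leq(1+o(1))\gamma k,\qquad\text{uniformly in }j\geq0.\end{equation}

\emph{Step 2: The potential.} Let $\phi(z)=f(z)/z$ for $z>0$, and let $V(z)=\int_0^z\phi$. Then $V$ is nondecreasing and $0\leq V(z)\leq z$. Explicitly, $\phi(z)$ equals $1$ for $z\leq\alpha/(1+\eta)$, equals $\eta^{-1}(\alpha/z-1)$ for $\alpha/(1+\eta)\leq z\leq\alpha$, and equals $1-\alpha/z$ for $z\geq\alpha$. It is continuous, and $|z\phi'(z)|\leq2/\eta$ on each piece. For $\sigma'\leq1/2$, it follows that
\begin{equation}\label{eq:decay}V(z)-V((1-\sigma')z)\leq\sigma'\big(f(z)+4\sigma'z/\eta\big).\end{equation}
For $0\leq\lambda\leq\eta$, the set $\{\phi\leq\lambda\}$ is the interval $[\alpha/(1+\eta\lambda),\,\alpha/(1-\lambda)]$, whose length is at most $\alpha'\lambda$. Therefore, for all $z,d\geq0$,
\begin{equation}\label{eq:jump}V(z+d)-V(z)\geq\int_0^\eta(d-\alpha'\lambda)^+\,d\lambda\geq J(d)\doteq\min\left\{\frac{d^2}{2\alpha'},\frac{\eta d}{2}\right\}.\end{equation}
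By~\eqref{eq:recursion},~\eqref{eq:decay} and~\eqref{eq:jump},
\[V(z_{j+1})-V(z_j)\geq J((1-\eta)d_{j+1})-\sigma'\big(f(z_j)+4\sigma'z_j/\eta\big).\]
Summing over $0\leq j<N$, for any $N>M$, we obtain
\begin{equation}\label{eq:long}\sigma'\sum_{j=0}^{N-1}\big(f(z_j)+4\sigma'z_j/\eta\big)\geq\sum_{j=1}^NJ((1-\eta)d_j)-z_N.\end{equation}

\emph{Step 3: The margins.} For $0\leq a<M$ we have $e^{-\sigma a/2}\geq\eta$, and so $w(e^{-\sigma a}d)\geq e^{-\sigma a/2}\min\{u\sqrt d,\eta^2d\}$. Also, $\sum_{a=0}^{M-1}e^{-\sigma a/2}\geq2(1-\eta)/\sigma=2/\sigma'$. Hence
\begin{equation}\label{eq:short}\sigma'\sum_{j=0}^{N-1}W_j\geq2\sum_{j=1}^{N-M}\min\big\{u\sqrt{d_j},\;\eta^2d_j\big\}.\end{equation}

\emph{Step 4: Combining the two costs.} For every $d\geq0$,
\begin{equation}\label{eq:amgm}J((1-\eta)d)+2\min\{u\sqrt d,\eta^2d\}\geq\rho d,\qquad\rho\doteq\min\left\{2\eta^2,\;3(1-\eta)^2(\ell/\alpha')^{1/3}\right\}.\end{equation}
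Indeed, if either minimum on the left is attained by its linear entry, the left-hand side is at least $2\eta^2d$, because $\eta\leq1/5$. Otherwise it equals $d$ times
\[\frac{(1-\eta)^2d}{2\alpha'}+\frac{u}{\sqrt d}+\frac{u}{\sqrt d},\]
and~\eqref{eq:amgm} follows from the inequality of the arithmetic and geometric means.

Add~\eqref{eq:long} and~\eqref{eq:short}, apply~\eqref{eq:amgm}, sum over the chunks, and take $\Ebar$. We have $\sum_\omega z_j\leq(1+\gamma)k$ for all $j\geq0$. Moreover, $\sum_\omega d_j=\pi_j(\lfloor T_j\rfloor-\lfloor T_{j-1}\rfloor)$ tends to $(1+\gamma)k(1-e^{-\sigma})$ as $j\to\infty$. Divide by $\sigma'kN$, and let $N\to\infty$ with the code fixed. By~\eqref{eq:deadline},
\[(1+o(1))\gamma+\frac{4(1+\gamma)\eta\gamma}{1-\eta}\geq\rho\,(1+\gamma)\frac{1-e^{-\sigma}}{\sigma'}=(1-\eta+o(1))\rho.\]
Thus $\rho\leq(1+O(\eta)+o(1))\gamma$. This is eventually less than $2\eta^2$, and so $3(1-\eta)^2(\ell/\alpha')^{1/3}\leq(1+O(\eta)+o(1))\gamma$. Therefore $\liminf\gamma^3\alpha/\ell\geq27-O(\eta)$. Since $\eta$ is arbitrarily small, the theorem follows.
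\end{IEEEproof}

\section{Discussion}
Corollary~\ref{cor:Upper} and Theorem~\ref{thm:LowerOrder} show that, for $p_-\leq\bar p<1$ and small $\gamma$,
\[\alpha^*_{\rm ad}=\Theta(\Psi)\qquad\text{and}\qquad\alpha^*_{\rm ol}=\Theta(\Psi),\]
with constants that depend only on $\bar p$. Corollary~\ref{cor:Upper} and Theorem~\ref{thm:LowerSharp} show that, for $\cP=(0,1]$,
\[\alpha^*_{\rm ol}=(27+o(1))\,\frac{\ln(\gamma L)}{\gamma^3}\qquad\text{as }\gamma\to0\text{ and }\gamma L\to\infty.\]
By Theorem~\ref{thm:UpperSharp}, the same constant is attained without a precode if $q/L\to\infty$ and $\ln(q/\epsilon)=o(\ell/\gamma)$. Table~\ref{tab:Compare} lists special cases of $\Psi$ next to the earlier bounds. In the latter, the gap parameters of~\cite{HBJ,HB} are taken to be of order $\gamma$.

\begin{table}[h]
\centering
\caption{Size of the Chunks of a Precoded CC with Gap $\gamma$ over a Line of $L$ Links}
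\label{tab:Compare}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|}
\hline
Traffic & Schedule & Knowledge of the capacity & Size of the chunks\\
\hline
Arbitrary deterministic & Uniformly random~\cite{HBJ} & None & $O(L^3\gamma^{-3}\ln(L/\gamma))$\\
Regular, Bernoulli losses & Uniformly random~\cite{HB} & None & $O((L\gamma^{-3}+L^4)\ln(L/\gamma))$\\
\hline
Regular, Bernoulli losses & Best possible, $L\geq1/\gamma$ & None & $\Theta(\gamma^{-3}\ln(1+\gamma L))$\\
Regular, Bernoulli losses & Best possible, $L\leq1/\gamma$ & None & $\Theta(\gamma^{-2}(L+\ln(1/\gamma)))$\\
Regular, Bernoulli losses & Best possible & $\delta\leq\sqrt\gamma$, \ $p_-\leq\bar p$ & $\Theta(\gamma^{-2}\ln(L/\gamma))$\\
\hline
\end{tabular}
\end{table}

The formula for $\Psi$ shows what information about the loss rates is worth, up to constant factors. Knowing the capacity to within a factor of $2$ is no better than not knowing it at all. Knowing it to within a relative error of $\sqrt\gamma$ is as good as knowing it exactly, although this error is much larger than the target gap. On lines with $L\geq\gamma^{-2}$, the two extremes differ in chunk size by a factor of order $1/\gamma$. It is the knowledge of the source that matters, since Theorem~\ref{thm:LowerOrder} already gives the relays the exact parameters.

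The results have the following limits. The lower bounds concern a sink that uses only fully decoded chunks. They do not apply to outer codes that also use incomplete chunks, such as those of~\cite{YY,TYYYL}. The schedules need a common slot counter, and a number of chunks that is large compared with $L$. We have not treated the Poisson transmissions of~\cite{HB}. Finally, the constant $27$ is proved to be optimal only for open-loop codes, and the leading constant for adaptive relays remains open.

\end{document}
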